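# Valid, relevant and unusable: Efficiency bounds for GMM with many non-smooth moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many non-smooth moment conditions can be used efficiently. As in Cheng and Liao (2015), a few moments identify the parameter and each of $k$ further moments may be invalid or redundant. We assume i.i.d. data, sub-Gaussian moment functions that may jump like indicators, a well-conditioned variance matrix, and a bounded Jacobian with uniformly Lipschitz rows. We also assume that $\log k=o(n)$ and that invalid moments are violated by much more than $\sqrt{(\log k)/n}$. There are three results. (i) Relative to the oracle that uses the best $s$ valid moments, a cross-fitted LASSO estimator has asymptotic excess risk at most of order $\min\{\kappa,1\}$, where $\kappa=\limsup s\{\log(ek/s)/n\}^{2/3}$. In a median model with binary instruments, no estimator improves this order in the worst case. In that model the oracle using all valid moments can therefore be matched uniformly if and only if $k=o(n^{2/3})$, whereas the conditions of Cheng and Liao require $k=o(n^{1/4})$. (ii) In the same model, with individually weak moments, the $j$th most informative moment counts in full if its information is far above $\{\log(ek/j)/n\}^{2/3}$, and in the worst case not at all if it is far below. This gives the exact minimax variance when moments near the cutoff carry negligible information. (iii) The oracle variance can be estimated consistently whenever $k=o(n)$, even where it cannot be attained.

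*JEL classification:* C13, C14, C36

*Keywords:* Efficiency bound; GMM; Many moments; Moment selection; Non-smooth moments; Oracle properties

## 1. Introduction

A researcher with many candidate moment conditions would like to estimate as precisely as an oracle who knows which of them are valid and informative. Cheng and Liao (2015), CL hereafter, show that a penalized generalized method of moments (GMM) estimator can do so. Their framework combines a small conservative set of moments, a diverging number $k$ of doubtful moments, and a measure of the information that each doubtful moment adds. It explicitly covers moment functions that are not smooth in the parameter. Their conditions allow $k=o(n^{1/2})$ in linear models and $k=o(n^{1/3})$ in smooth nonlinear models. For the median restrictions studied below they require $k=o(n^{1/4})$ (Remark 4.1). This paper determines how far the last rate can be improved by any estimator.

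The binding obstacle is not validity. To use a moment one must know the slope of its expectation, and for a non-smooth moment that slope is a nonparametric object. A moment can thus be valid and relevant, and known to be both, while the data say almost nothing about the sign of its optimal weight.

We work with i.i.d. data, sub-Gaussian moments with indicator-type increments, bounded total information, a well-conditioned variance matrix, and detectably invalid moments. Each row of the Jacobian has smoothness of order $p$, where $p=1$ is the Lipschitz case used by CL. The central quantity is
$$\nu_n(s)=\left\{\frac{\log(ek/s)}{n}\right\}^{2p/(2p+1)}. \tag{1.1}$$
We construct an estimator whose relative excess risk over the best $s$ valid moments is asymptotically at most of order $\min\{s\nu_n(s),1\}$. We prove a matching minimax lower bound for the estimation of a median with many binary instruments. It holds even when every moment is known to be valid.

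In the median model we also find the efficiency bound that replaces the oracle variance beyond this threshold. Rank individually weak moments by their information, and discard the $j$th if its information is below $\nu_n(j)$. If moments near the cutoff are jointly negligible, the information that remains determines the exact minimax variance. The discarded moments may hold an arbitrarily large share of the information.

The paper contributes to the study of GMM with many moments. For differentiable moments, the relative cost of estimating the Jacobian is of order $k/n$ (Donald et al., 2009; Newey and Windmeijer, 2009). In linear instrumental variable (IV) models, Belloni et al. (2012) attain efficiency with $s$ effective instruments when $s\log(k\vee n)=o(n)$, using a split sample. Chioda and Jansson (2009) and Anderson et al. (2010) give efficiency bounds with many instruments for restricted classes of procedures. Work on high-dimensional nonlinear models since CL includes Belloni et al. (2018), Chang et al. (2023) and Wang et al. (2025). The closest successor, Chang et al. (2023), allows invalid moments and $k>n$, but assumes twice differentiable moment functions.

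For non-smooth moments, Pakes and Pollard (1989) and Parente and Smith (2011) treat fixed $k$. Chen et al. (2016) give sufficient conditions for combining a growing number of estimators. We know of no earlier necessary condition on the number of non-smooth moments that applies to all estimators.

Several ingredients are borrowed. The exponent in (1.1) is that of pointwise density estimation (Farrell, 1972), and Hong et al. (2015) analyze numerical derivatives of non-smooth moments. Ritov and Bickel (1990) showed that information bounds need not be attainable. Our lower bound treats slopes as random effects, as Chamberlain and Imbens (2004) do for first-stage coefficients. Our estimator penalizes moment weights, in the spirit of Chang et al. (2018) and Chernozhukov et al. (2022), and uses separate folds as in Newey and Robins (2018). Its analysis adapts the sharp oracle inequality argument of Koltchinskii et al. (2011) and the $\log(ek/s)$ tuning of Bellec et al. (2018).

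Section 2 defines the oracle and the estimator. Section 3 gives the upper bounds, Section 4 gives the lower bounds in the median model, and Section 5 concludes. Proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_1$ for the $\ell_1$ norm, $\rho_{\min}$ for the smallest eigenvalue, and $e_i$ for the $i$th coordinate vector. An index set used as a subscript selects entries or rows. With probability approaching one is shortened to w.p.a.1.

## 2. An oracle benchmark and a LASSO for moment weights

### 2.1. The best $s$ valid moments

The observations $Z_1,\dots,Z_n$ are i.i.d. with a law $P$ that may change with $n$. The parameter $\theta_o$ lies in a fixed compact convex set $\Theta\subset R^{d_\theta}$, and the target is $c'\theta_o$ for a given unit vector $c$.

The moment vector $g(Z,\theta)$ is indexed by $S\cup D$, and $\overline m(\theta)=\mathbb E[g(Z,\theta)]$. The conservative set $S$ has fixed size $k_0$ and satisfies $\overline m_S(\theta_o)=0$. The doubtful set $D$ has size $k=k_n$. Its valid part is $U=\{\ell\in D:\overline m_\ell(\theta_o)=0\}$. Let
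$$\Gamma=\partial\overline m(\theta_o)/\partial\theta',\qquad \Omega=\mathrm{Var}[g(Z,\theta_o)].$$

For $J\subset U$, let $V_{S+J}$ be the usual efficient GMM variance matrix based on $S\cup J$. CL measure the information in moment $\ell$ by the largest eigenvalue of $V_S-V_{S+\ell}$, and call the moment relevant if this is positive. For $0\le s\le k$ define
$$V(s)=\min_{J\subset U,\ |J|\le s}c'V_{S+J}\,c. \tag{2.1}$$
Equivalently, $V(s)$ is the minimum of $w'\Omega w$ over vectors $w$ that satisfy $\Gamma'w=c$, vanish on $D\setminus U$, and have at most $s$ nonzero entries in $U$. Thus $V(0)$ is the conservative variance and $V(k)$ uses all valid moments. If $s$ moments are valid and relevant, $V(s)$ is no larger than the oracle variance of CL.

For families of laws $\mathcal F=(\mathcal F_n)$ and a benchmark $v=v_n(P)$, we evaluate estimators by the asymptotic truncated risk
$$R(\widehat\vartheta;\mathcal F,v)=\lim_{M\to\infty}\limsup_{n\to\infty}\ \sup_{P\in\mathcal F_n}\mathbb E\min\left\{\frac{n(\widehat\vartheta_n-c'\theta_o)^2}{v_n(P)},\,M\right\}. \tag{2.2}$$
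An estimator *matches* the benchmark if $R\le1$.

### 2.2. Heuristic arguments for the cost of a moment

Let $\theta$ be scalar, $\Omega=I$ and $p=1$. The optimal weights are proportional to $\Gamma$, and an error $\delta$ in them loses information of order $\|\delta\|^2$. For an indicator-type moment, a difference quotient with step $h$ has variance of order $1/(nh)$ and bias of order $h$. The best step leaves a squared error of order $n^{-2/3}$ per moment. Searching for $s$ moments among $k$ adds the logarithm in (1.1).

Conversely, a Lipschitz slope that equals $\gamma$ at $\theta_o$ may vanish outside an interval of length $|\gamma|$. Only about $n|\gamma|$ observations have a jump in that interval, so the sign of $\gamma$ is detectable only if $n|\gamma|^3$ is large. The information $\gamma^2$ must then exceed $n^{-2/3}$.

### 2.3. The estimator

Fix an integer $1\le s=s_n\le k$, a constant $L\ge1$ and a screening level $d_n>0$. Set
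$$h=\{\log(ek/s)/n\}^{1/(2p+1)},\qquad \lambda=Lh^p.$$
Let $\alpha_0,\dots,\alpha_p$ satisfy $\sum_{r=0}^p\alpha_rf(r)=f'(0)$ for every polynomial $f$ of degree at most $p$. For a matrix $M$ with rows indexed by $S\cup D$, let $G(M)$ have $S$ block $M_S(M_S'M_S)^{-1}$ and zero $D$ block, so that $M'G(M)=I$.

Form five disjoint folds of size $N=\lfloor n/5\rfloor$, indexed modulo 5. Let $\overline g_j(\theta)$ be the average of $g(Z_i,\theta)$ over fold $j$. For each $j$, carry out three steps.

*Step 1 (fold $j+1$).* Let $\dot\theta$ minimize the norm of the $S$ block of $\overline g_{j+1}(\theta)$ over the grid $\Theta\cap n^{-1/2}\mathbb Z^{d_\theta}$.

*Step 2 (fold $j+2$).* Let $\widehat U=\{\ell\in D:|\overline g_{j+2,\ell}(\dot\theta)|<d_n/2\}$. Let $\widehat\Omega$ be the sample covariance matrix of $g(Z_i,\dot\theta)$ on this fold. Let $\widehat\Gamma$ have $i$th column $h^{-1}\sum_r\alpha_r\overline g_{j+2}(\dot\theta+rhe_i)$. If $\lambda^2s\le1$, take
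$$\widehat w\in\arg\min\left\{w'\widehat\Omega w+\lambda\|w_D\|_1:\ \widehat\Gamma'w=c,\ w_{D\setminus\widehat U}=0\right\}. \tag{2.3}$$
If $\lambda^2s>1$, take $\widehat w=0$.

*Step 3 (fold $j$).* Let $\widetilde\Gamma$ have $i$th column $\sqrt n\,[\overline g_j(\dot\theta+n^{-1/2}e_i)-\overline g_j(\dot\theta)]$. Set
$$\widetilde w=\widehat w+G(\widetilde\Gamma)(c-\widetilde\Gamma'\widehat w),\qquad \widehat\vartheta^{(j)}=c'\dot\theta-\widetilde w'\overline g_j(\dot\theta).$$

The estimator $\widehat\vartheta_n$ is the average of the five $\widehat\vartheta^{(j)}$, and is set to zero if any step is undefined. Step 3 uses the conservative moments to restore the constraint $\Gamma'w=c$ up to $o_p(1)$. This needs the slope of just one combination of the doubtful moments. The only high-dimensional optimization is the convex program (2.3).

## 3. Asymptotic theory

### 3.1. Risk and asymptotic normality

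Fix $C\ge1$ and an integer $p\ge1$, and write $\widetilde g=g-\overline m$. Let $\mathcal P_n$ be the set of laws that satisfy the following assumption.

**Assumption 3.1.** For all $\theta,\theta_1,\theta_2\in\Theta$:

(i) $\mathbb E\exp\{u'\widetilde g(Z,\theta)\}\le\exp(C\|u\|^2)$ for all $u$, and $\rho_{\min}(\Omega)\ge C^{-1}$;

(ii) $\mathbb E\exp\{u'[\widetilde g(Z,\theta_1)-\widetilde g(Z,\theta_2)]\}\le\exp(C\|u\|^2\|\theta_1-\theta_2\|)$ for $\|u\|\le1$;

(iii) $\Theta$ contains the ball of radius $C^{-1}$ around $\theta_o$, $\|\overline m_S(\theta)\|\ge C^{-1}\|\theta-\theta_o\|$, and $\|\Gamma\|\le C$;

(iv) the partial derivatives of orders $1,\dots,p$ of each $\overline m_\ell$ exist and are Lipschitz with constant $C$;

(v) $|\overline m_\ell(\theta_o)|\ge d_n$ for $\ell\in D\setminus U$.

**Assumption 3.2.** $k\to\infty$, $\log k=o(n)$ and $nd_n^2/\log k\to\infty$.

Assumption 3.1(ii) lets an increment have variance of order $\|\theta_1-\theta_2\|$, as happens for indicators. Assumption 3.1(iii) bounds the total information, as in CL. For $p=1$, Assumption 3.1(iv) is the global form of their row-by-row Lipschitz condition, CL's Assumption 3.2(iv). Our sampling and tail conditions are stronger than theirs. No sparsity is imposed, and the numbers of invalid and redundant moments are unrestricted.

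**Theorem 3.1.** *Suppose Assumption 3.2 holds, and let $\kappa=\limsup_n s_n\nu_n(s_n)$. There are constants $L_0$ and $K$, depending only on $C,p,k_0$ and $\Theta$, such that the following hold for every fixed $L\ge L_0$.*

(a) $R(\widehat\vartheta;\mathcal P,V(s_n))\le1+KL^2\min\{\kappa,1\}$.

(b) *If $\kappa=0$, then along every sequence $P_n\in\mathcal P_n$ with $V(s_n)-V(k)\to0$,*
$$\sqrt{n/V(k)}\,(\widehat\vartheta_n-c'\theta_o)\to_dN(0,1).$$

**Remark 3.1.** With $s_n=k$, part (b) gives the oracle normal limit whenever $k=o(n^{2p/(2p+1)})$. For $p=1$, part (a) shows that the best $s_n$ valid moments are matched whenever $s_n^{3/2}\log(ek/s_n)=o(n)$, so $k$ may far exceed $n$. The estimator does not need to recover the set of relevant moments.

### 3.2. Estimation of the oracle variance

Compute $\dot\theta$ on fold 1, and $\widehat U$ and $\widehat\Omega$ on fold 2. Compute the difference quotients of Step 3 separately on folds 3 and 4, and call them $\widetilde\Gamma_3$ and $\widetilde\Gamma_4$. Restrict these matrices to $S\cup\widehat U$ and define
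$$\widehat V=c'\big(\widetilde\Gamma_3'\widehat\Omega^{-1}\widetilde\Gamma_4\big)^{-1}c.$$

**Theorem 3.2.** *If Assumption 3.2 holds and $k=o(n)$, then $\widehat V-V(k)\to_p0$ along every sequence $P_n\in\mathcal P_n$.*

**Remark 3.2.** Theorems 3.1(b) and 3.2 give valid Wald intervals of oracle length when $k=o(n^{2p/(2p+1)})$. The range of Theorem 3.2 is wider because a quadratic form in $\Gamma$ can be estimated without learning the signs of its entries. Kong and Valiant (2018) find a similar gap between estimating and attaining the best prediction error in regression.

## 4. Example: a median with many binary instruments

Let $Z=(Y,W_1,\dots,W_k)$, where $Y$ is continuously distributed and $W_\ell\in\{-1,1\}$. Take $\Theta=[-1/2,1/2]$, $c=1$ and
$$g_S(Z,\theta)=\mathrm{sgn}(\theta-Y),\qquad g_\ell(Z,\theta)=W_\ell\,\mathrm{sgn}(\theta-Y),\quad \ell\in D=\{1,\dots,k\}. \tag{4.1}$$
This is IV median regression on a constant. The conservative estimator is the sample median, and moment $\ell$ states that $W_\ell$ does not shift the median. In this section $\mathcal P_n$ is the class defined by Assumption 3.1 for the model (4.1).

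### 4.1. The number of moments that can be used

**Theorem 4.1.** *Suppose Assumption 3.2 holds and $C\ge C_0$, where $C_0$ depends only on $p$. Let $\kappa=\limsup_ns_n\nu_n(s_n)$. There is an absolute constant $c_0>0$ such that every sequence of estimators $\widetilde\theta$ satisfies*
$$R(\widetilde\theta;\mathcal P,V(s_n))\ge1+c_0\min\{\kappa,1\}.$$
*If $\kappa>0$, the bound already holds over laws for which all moments are valid, exactly $s_n$ doubtful moments are relevant, and $\|\Omega-I\|\to0$.*

Theorems 3.1 and 4.1 show that the minimax excess risk has exact order $\min\{\kappa,1\}$. They also give the following threshold.

**Corollary 4.2.** *Under the conditions of Theorem 4.1, some estimator matches $V(s_n)$ over $\mathcal P$ if and only if*
$$s_n^{1+1/(2p)}\log(ek/s_n)=o(n).$$
*In particular, $V(k)$ can be matched if and only if $k=o(n^{2p/(2p+1)})$.*

**Remark 4.1.** Both parts of CL's Theorem 3.3 require $\varsigma_n\tau_n=o(n^{-1/2})$. Here $\tau_n$ is the convergence rate of the sample moments and $\varsigma_n$ is the equicontinuity rate in their Assumption 3.5. For laws in $\mathcal P_n$, these rates are at least of order $\sqrt{k/n}$ and $\sqrt k\,n^{-1/4}$, as shown in Appendix B. Their theorem therefore needs $k=o(n^{1/4})$ in this model. For $p=1$, Corollary 4.2 extends oracle efficiency to $k=o(n^{2/3})$ and shows that no estimator extends it further.

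### 4.2. The efficiency bound beyond the threshold

Consider numbers $\mu_{n,1}\ge\dots\ge\mu_{n,k}\ge0$. We say that families $\mathcal F_n\subset\mathcal P_n$ have *information profile* $\mu$ if
$$\sup_{P\in\mathcal F_n}\ \max_{0\le s\le k}\Big|\frac1{V(s)}-1-\sum_{j\le s}\mu_{n,j}\Big|\to0. \tag{4.2}$$
The conservative information is thus normalized to one, and the $j$th best moment adds $\mu_{n,j}$. For $t>0$ define
$$\mathcal I_n(t)=1+\sum_{j=1}^k\mu_{n,j}\,1\{\mu_{n,j}\ge t\,\nu_n(j)\}.$$

**Condition 4.1.** (i) $\mu_{n,1}\to0$ and $\sum_j\mu_{n,j}\le H$ for a constant $H$; (ii) $\mathcal I_n(t)$ converges to the same limit $\mathcal I$ for every $t>0$.

Part (i) makes the moments individually weak. Part (ii) says that moments within a constant factor of the cutoff are jointly negligible.

**Theorem 4.3.** *Suppose Assumption 3.2 and Condition 4.1 hold, and $C\ge C_0$, where $C_0$ depends only on $p$ and $H$.*

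(a) *For a sequence $s_n$ determined by the profile, the estimator of Section 2.3 with $L\ge L_0$ satisfies $R(\widehat\vartheta;\mathcal F,1)\le1/\mathcal I$ for every $\mathcal F$ with profile $\mu$.*

(b) *There is an $\mathcal F$ with profile $\mu$, in which all moments are valid, such that $R(\widetilde\theta;\mathcal F,1)\ge1/\mathcal I$ for every sequence of estimators $\widetilde\theta$.*

**Remark 4.2.** Let $p=1$, $\mu_{n,j}=H/k$ and $k/n^{2/3}\to\infty$. Then $\mathcal I=1$. In the worst case no estimator improves on the sample median, although the oracle variance tends to $1/(1+H)$ and $H$ is arbitrary. If also $k=o(n)$, Theorem 3.2 lets the researcher estimate this unattainable gain consistently.

**Remark 4.3.** Intermediate values also occur. Let $p=1$, $k=n$ and $\mu_{n,j}=H/(j\sum_{i\le k}i^{-1})$. For fixed $t$ and large $n$, the cutoff retains every $j\le n^{2/3}/(\log n)^2$ and no $j>n^{2/3}$. Hence $\mathcal I=1+2H/3$: exactly two thirds of the information in the doubtful moments is usable in the worst case.

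**Remark 4.4.** In the least favorable laws, the density of $Y$ given any single $W_\ell$ is uniformly smooth on its support. The lower bounds use the fact that smoothness is imposed row by row, as in CL. They are not claimed for the smaller class in which the density of $Y$ given all instruments jointly is uniformly smooth.

## 5. Conclusion

For non-smooth moments, validity and relevance do not ensure that a moment can be used. Under Assumptions 3.1 and 3.2, each of $s$ selected moments costs at most a multiple of $\nu_n(s)$ in asymptotic relative efficiency. In the median model this cost is unavoidable. With Lipschitz Jacobian rows, uniform oracle efficiency in that model ends at $k\asymp n^{2/3}$.

When $0<\kappa<\infty$ we have found the order of the loss but not its constant. Data-driven tuning and the dependent observations allowed by CL also remain open.

## Appendix A. Proofs of results in Section 3

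It suffices to argue along an arbitrary sequence $P_n\in\mathcal P_n$. The letter $K$ denotes constants that depend only on $C,p,k_0$ and $\Theta$, and not on $L$. Put $a=\log(ek/s)$. Then
$$nh^{2p+1}=a,\qquad \lambda^2s=L^2s\nu_n(s),\qquad h\to0,\qquad h^{-p}=o(\sqrt n),\qquad sa\ge\log(ek)\to\infty.$$
Assumptions 3.1(i) and (ii) imply
$$\|\mathrm{Var}[g(Z,\theta)]\|\le2C,\qquad \|\mathrm{Var}[g(Z,\theta_1)-g(Z,\theta_2)]\|\le2C\|\theta_1-\theta_2\|. \tag{A.1}$$
Write $G=G(\Gamma)$. Assumption 3.1(iii) gives $\|G\|\le C$, and $\|w\|\ge C^{-1}$ whenever $\Gamma'w=c$. Hence $K^{-1}\le V(s)\le K$.

We use two standard facts (Vershynin, 2018, Chapters 2 and 4). First, the unit sphere of $R^m$ has a $1/4$-net of at most $9^m$ points. The norm of a vector or matrix is at most twice the maximum of its linear or bilinear form over such nets. Second, by Bernstein's inequality, the sample covariance of two variables with bounded sub-Gaussian norms deviates from their covariance by more than $\epsilon\in(0,1)$ with probability at most $Ke^{-n\epsilon^2/K}$.

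Fix $j$, and set $\Delta=\widehat\Gamma-\Gamma$ and $|u|_\lambda=\|u\|+\lambda\|u_D\|_1$.

**Lemma A.1.** (a) *$\dot\theta-\theta_o=O_p(n^{-1/2})$, and $\widehat U=U$ w.p.a.1.*

(b) *If $\lambda^2s\le1$, then $\Delta_S=o_p(1)$ and, w.p.a.1, $\|\Delta'u\|\le Kh^p(\sqrt s\,\|u\|+\|u_D\|_1)$ for all $u$.*

(c) *If $\lambda^2s\le1$, then $|u'(\widehat\Omega-\Omega)v|\le o_p(1)\,|u|_\lambda|v|_\lambda$ uniformly in $u$ and $v$.*

**Proof.** (a) At the grid point nearest to $\theta_o$, the criterion in Step 1 is $O_p(n^{-1/2})$. At a grid point $\theta$, Assumptions 3.1(i) and (iii) show that the criterion is below $\|\theta-\theta_o\|/(2C)$ with probability at most $K\exp(-n\|\theta-\theta_o\|^2/K)$. The sum of these bounds over grid points with $\sqrt n\|\theta-\theta_o\|>M$ tends to zero as $M\to\infty$, uniformly in $n$. This gives the rate.

Each $\overline m_\ell$ is $K$-Lipschitz. Conditioning on $\dot\theta$ and taking a union bound therefore gives
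$$\max_\ell|\overline g_{j+2,\ell}(\dot\theta)-\overline m_\ell(\theta_o)|=O_p\big(\sqrt{(\log k)/n}\big)=o_p(d_n).$$
Thus $\widehat U=U$ w.p.a.1.

(b) Condition on $\dot\theta$. W.p.a.1 all evaluation points lie in $\Theta$ and $\|\dot\theta-\theta_o\|\le h^p$. By Taylor's theorem, each entry of the conditional mean of $\Delta$ is then at most $Kh^p$ in absolute value.

Since $\sum_r\alpha_r=0$, the centered $i$th column of $\widehat\Gamma$ is $h^{-1}\sum_{r\ge1}\alpha_r\xi_r$, where $\xi_r$ is the fold average of $\widetilde g(Z,\dot\theta+rhe_i)-\widetilde g(Z,\dot\theta)$. By (A.1) its entries have variance $O(1/(nh))=o(1)$, so $\Delta_S=o_p(1)$.

Put $t=\sqrt s\,h^p\le1$. For a unit vector $u$, apply Markov's inequality to $\exp(Ntu'\xi_r)$. Assumption 3.1(ii) gives
$$\Pr(u'\xi_r>xth)\le\exp\{-(x-Cp)Nht^2\}=\exp\{-(x-Cp)(N/n)sa\}.$$
There are at most $e^{sa}$ sets $J\subset D$ of size $s$, and each $S\cup J$ has a net of at most $9^{s+k_0}$ points. Take $x$ to be a large constant. Then, w.p.a.1, every column $\delta$ of $\Delta$ satisfies $\|\delta_{S\cup J}\|\le Kt$ for all such $J$.

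Let $J$ index the $s$ entries of $\delta_D$ that are largest in absolute value. The remaining entries are at most $Kt/\sqrt s$ in absolute value, so $|\delta'u|\le Kt\|u\|+Kts^{-1/2}\|u_D\|_1$.

(c) Let $m=\min\{k,\lceil\lambda^{-2}\rceil\}$. Then $s\le m\le2h^{-2p}$, so $m\log(ek/m)\le2nh=o(n)$. Call a vector sparse if it has at most $m$ nonzero entries in $D$. Condition on $\dot\theta$. Bernstein's inequality and a union bound over $e^{o(n)}$ pairs of net points show that
$$u'\big(\widehat\Omega-\mathrm{Var}[g(Z,\theta)]|_{\theta=\dot\theta}\big)v=o_p(1)$$
uniformly over sparse unit vectors $u,v$. By (A.1), the variance at $\dot\theta$ is within $K\|\dot\theta-\theta_o\|^{1/2}$ of $\Omega$ in norm.

For general $u$, sort $u_D$ by decreasing magnitude, cut it into blocks of size $m$, and attach $u_S$ to the first block. Each later block has norm at most $m^{-1/2}$ times the $\ell_1$ norm of the preceding block of $u_D$. There is only one block if $m=k$, and otherwise $m^{-1/2}\le\lambda$. So $u$ is a sum of sparse vectors whose norms add to at most $|u|_\lambda$. Bilinearity completes the proof. ∎

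**Lemma A.2.** *Let $\overline w=\widehat w+G(c-\Gamma'\widehat w)$, so that $\Gamma'\overline w=c$. If $L\ge L_0$, there are events determined by folds $j+1$ and $j+2$, with probability tending to one, on which the following hold. Both $\widehat w$ and $\overline w$ vanish on $D\setminus U$, have norm at most $K$, and have $\ell_1$ norm at most $Kh^{-p}$. Moreover,*
$$\overline w'\Omega\overline w\le V(s)+K\min\{\lambda^2s,1\}+o(1). \tag{A.2}$$

**Proof.** If $\lambda^2s>1$, then $\overline w=Gc$ and the claims follow from $\|G\|\le C$. Otherwise, work on events on which $\widehat U=U$ and the conclusions of Lemma A.1(b) and (c) hold with deterministic $o(1)$ terms. On these events $\|\Delta'u\|\le K|u|_\lambda$ for all $u$.

Let $w$ attain $V(s)$, and let $J$ be the support of $w_D$. Then
$$\|w\|\le K,\qquad \|w_D\|_1\le K\sqrt s,\qquad \|\Delta'w\|\le K\sqrt s\,h^p.$$
The vector $w^\circ=w-G(\widehat\Gamma)\Delta'w$ is feasible in (2.3), with $w^\circ_D=w_D$ and $|w^\circ|_\lambda\le K$. Its objective value is at most $K$. Hence $\lambda\|\widehat w_D\|_1\le K$ and
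$$K\ge\widehat w'\widehat\Omega\widehat w\ge C^{-1}\|\widehat w\|^2-o(1)(\|\widehat w\|+K)^2.$$
Thus $|\widehat w|_\lambda\le K$. Since $\overline w=\widehat w+G\Delta'\widehat w$, also $|\overline w|_\lambda\le K$. This proves the norm bounds.

Put $u=\overline w-w$, so that $u_D=\widehat w_D-w_D$ and $\|u\|\le K$. The first-order condition for the convex program (2.3), in the direction of $w^\circ$, gives
$$2\widehat w'\widehat\Omega(\widehat w-w^\circ)\le\lambda(\|w_D\|_1-\|\widehat w_D\|_1)\le\lambda(\|u_J\|_1-\|u_{D\setminus J}\|_1). \tag{A.3}$$
By Lemma A.1(c), replacing $\widehat\Omega$ by $\Omega$ changes the left side by $o(1)$.

Because $\Delta_S=o(1)$, we have $G(\widehat\Gamma)=G+o(1)$ and $\Delta'G=o(1)$. Therefore
$$\widehat w=\overline w-G\Delta'\overline w+o(1),\qquad \widehat w-w^\circ=u-G\Delta'u+o(1).$$
Using $\|\Delta'\overline w\|\le\|\Delta'w\|+\|\Delta'u\|$, we obtain
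$$\widehat w'\Omega(\widehat w-w^\circ)\ge\overline w'\Omega u-K\|\Delta'u\|-K\|\Delta'w\|\,\|u\|-o(1).$$
Combine this with (A.3) and Lemma A.1(b). For a constant $K_1$ that does not depend on $L$,
$$2\overline w'\Omega u\le\lambda(\|u_J\|_1-\|u_{D\setminus J}\|_1)+K_1h^p(\sqrt s\,\|u\|+\|u_D\|_1)+o(1).$$
Take $L_0=\max\{K_1,1\}$. Since $\|u_J\|_1\le\sqrt s\|u\|$, the right side is at most $3\lambda\sqrt s\|u\|+o(1)$. Finally,
$$\overline w'\Omega\overline w-V(s)=2\overline w'\Omega u-u'\Omega u\le3\lambda\sqrt s\,\|u\|-C^{-1}\|u\|^2+o(1)\le\tfrac94C\lambda^2s+o(1).\qquad∎$$

**Proof of Theorem 3.1.** Let $v$ and $\theta$ be determined by folds other than $j$. Suppose that $\|v\|=O_p(1)$, $\|v\|_1=o_p(\sqrt n)$ and $\theta-\theta_o=O_p(n^{-1/2})$. Then
$$v'[\overline g_j(\theta)-\overline g_j(\theta_o)]=v'\Gamma(\theta-\theta_o)+o_p(n^{-1/2}). \tag{A.4}$$
Indeed, the conditional mean of the remainder is at most $K\|v\|_1\|\theta-\theta_o\|^2$ in absolute value, and by (A.1) its conditional variance is $O_p(n^{-3/2})$.

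Apply (A.4) at $\dot\theta$ and at $\dot\theta+n^{-1/2}e_i$, with $v=\widehat w$ and with $v=e_\ell$ for $\ell\in S$. This gives $\widetilde\Gamma'\widehat w=\Gamma'\widehat w+o_p(1)$ and $\widetilde\Gamma_S=\Gamma_S+o_p(1)$. It also shows that the $S$ block of $\overline g_j(\dot\theta)$ is $O_p(n^{-1/2})$.

The vector $\widetilde w-\overline w$ is therefore $o_p(1)$, and it is supported on $S$. Using (A.4) with $v=\overline w$, together with $\Gamma'\overline w=c$, we get
$$\widehat\vartheta^{(j)}-c'\theta_o=-T_j+o_p(n^{-1/2}),\qquad T_j=\overline w_j'\,\overline g_j(\theta_o). \tag{A.5}$$
Here $\overline w_j$ equals $\overline w$ on the event of Lemma A.2 and zero otherwise.

(a) The variable $T_j$ has mean zero given all folds other than $j$. Neither $T_{j+1}$ nor $T_{j+2}$ depends on fold $j$. Every pair of distinct residues modulo 5 has the form $\{j,j+1\}$ or $\{j,j+2\}$, so the $T_j$ are uncorrelated. By (A.2),
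$$n\,\mathbb E\Big(\frac15\sum_jT_j\Big)^2=\frac n{25N}\sum_j\mathbb E[\overline w_j'\Omega\overline w_j]\le V(s)+KL^2\min\{s\nu_n(s),1\}+o(1).$$
The truncated loss is bounded and Lipschitz, so the remainder in (A.5) does not affect its limit. Since $V(s)\ge K^{-1}$, part (a) follows.

(b) Let $w^*$ attain $V(k)$. It minimizes $w'\Omega w$ over an affine set that contains $\overline w_j$ w.p.a.1. On that event,
$$(\overline w_j-w^*)'\Omega(\overline w_j-w^*)=\overline w_j'\Omega\overline w_j-V(k)=o(1).$$
The conditional Chebyshev inequality gives $T_j=w^{*\prime}\overline g_j(\theta_o)+o_p(n^{-1/2})$. The variables $w^{*\prime}g(Z_i,\theta_o)$ have mean zero, variance $V(k)\ge K^{-1}$ and bounded fourth moments. Lyapunov's theorem completes the proof. ∎

**Proof of Theorem 3.2.** By Lemma A.1(a), we may restrict all matrices to $S\cup U$. Since $k=o(n)$, the net argument in Lemma A.1(c), with $m=k$, gives $\|\widehat\Omega-\Omega\|=o_p(1)$.

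Given folds 1 and 2, the matrices $\widetilde\Gamma_3$ and $\widetilde\Gamma_4$ are independent. Their common mean is within $K\sqrt k(\|\dot\theta-\theta_o\|+n^{-1/2})=o_p(1)$ of $\Gamma$. By (A.1), each column has a covariance matrix of norm at most $Kn^{-1/2}$.

Expand an entry of $\widetilde\Gamma_3'\widehat\Omega^{-1}\widetilde\Gamma_4$ around the means. The two linear terms have conditional variance $O_p(n^{-1/2})$. The bilinear term has conditional mean zero and conditional variance $O_p(k/n)$. Thus the matrix equals $\Gamma'\Omega^{-1}\Gamma+o_p(1)$. The smallest eigenvalue of $\Gamma'\Omega^{-1}\Gamma$ is bounded away from zero, and the result follows by inversion. ∎

## Appendix B. Proofs of results in Section 4

The first lemma bounds the information in one instrument whose position and sign are unknown.

**Lemma B.1.** *Let $q(\theta)\in[-1/2,1/2]^n$ be continuously differentiable, with derivative $\dot q$. Draw an unobserved pair $(\ell,\epsilon)$ uniformly from $\{1,\dots,b\}\times\{-1,1\}$. Given this pair, let $W$ be an $n\times b$ array of independent signs, with mean vector $\epsilon q(\theta)$ in column $\ell$ and mean zero elsewhere. For an absolute constant $K_2$, the Fisher information about $\theta$ in $W$ is at most*
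$$\min\left\{\sum_i\frac{\dot q_i^2}{1-q_i^2},\ \ \frac{K_2\|\dot q\|^2\|q\|^2}{\log(2b)}\right\}.$$

**Proof.** Put $x=\|q\|^2$ and $v=\|\dot q\|^2$. If $(\ell,\epsilon)$ were observed, the score would be
$$\sum_i\frac{\epsilon W_{i\ell}\dot q_i}{1+\epsilon W_{i\ell}q_i}.$$
Given $(\ell,\epsilon)$, its terms are independent, centered and bounded by $2|\dot q_i|$, with variances $\dot q_i^2/(1-q_i^2)$. The actual score $\mathcal S$ is its conditional expectation given $W$. Jensen's inequality gives the first bound, as well as $\mathbb E\mathcal S^2\le4v$ and $\mathbb E\mathcal S^4\le48v^2$. The second bound follows if $x>\frac14\log(2b)$.

Suppose now that $x\le\frac14\log(2b)$. Let $\mathbb E_0$ refer to the uniform law on arrays, and write $q_T=\prod_{i\in T}q_i$. Averaging over $\epsilon$ removes the odd products, so the density of $W$ relative to the uniform law is
$$\Lambda=1+\frac1b\sum_{\ell=1}^b\ \sum_{|T|=2,4,\dots}q_T\prod_{i\in T}W_{i\ell}.$$
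The products of signs in this sum are orthonormal under $\mathbb E_0$. We have $\sum_{|T|=r}q_T^2\le x^r/r!$. By the Cauchy–Schwarz inequality, $\sum_{|T|=r}(\partial_\theta q_T)^2\le rvx^{r-1}/(r-1)!$. Summing over $r\ge2$ gives
$$\mathbb E_0(\Lambda-1)^2\le\frac{x^2e^x}{2b},\qquad \mathbb E_0(\partial_\theta\Lambda)^2\le\frac{2vxe^x}b.$$
Under the actual law, Chebyshev's inequality yields
$$\Pr(\Lambda<1/2)=\mathbb E_0[\Lambda1\{\Lambda<1/2\}]\le x^2e^x/b.$$
Split $\mathbb E\mathcal S^2$ according to this event:
$$\mathbb E\mathcal S^2\le2\mathbb E_0(\partial_\theta\Lambda)^2+\{\mathbb E\mathcal S^4\,\Pr(\Lambda<1/2)\}^{1/2}\le vx\left\{\frac{4e^x}b+7\Big(\frac{e^x}b\Big)^{1/2}\right\}.$$
Since $e^x/b\le2(2b)^{-3/4}$, the last factor is at most a constant times $1/\log(2b)$. ∎

**Lemma B.2.** *Let $\mu_1\ge\dots\ge\mu_m\ge0$ and positive integers $b_1,\dots,b_m$ depend on $n$. Suppose that $\mu_1\to0$, $\sum_j\mu_j\le H$ and $\sum_jb_j\le k$, and set $\mu_j=0$ for $j>m$. There are families $\mathcal F_n$ in the model (4.1) with the following properties.*

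(a) *If $C\ge C_0(p,H)$, then $\mathcal F_n\subset\mathcal P_n$ for large $n$, and all moments are valid.*

(b) *Uniformly over $\mathcal F_n$, $\|\Omega-I\|\to0$ and (4.2) holds. For large $n$, the number of relevant doubtful moments equals the number of positive $\mu_j$.*

(c) *For every $T>0$ and every sequence of estimators,*
$$\sup_{P\in\mathcal F_n}\mathbb E\min\{n(\widetilde\theta_n-\theta_o)^2,4T^2\}\ge\frac1{I_n+\pi^2/T^2+o(1)},$$
*where, for an absolute constant $K_3$,*
$$I_n=1+\sum_{j=1}^m\mu_j\min\left\{1,\ \frac{K_3\,n\mu_j^{1+1/(2p)}}{\log(2b_j)}\right\}. \tag{B.1}$$

**Proof.** *Construction.* Fix an even, infinitely differentiable $\phi:R\to[0,1]$ that equals one on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. Define
$$h_j=\max\{\mu_j^{1/(2p)},n^{-2/5}\},\qquad r_n=\max\{2h_1,1/\log n\},\qquad \psi(y)=\frac{\mathrm{sgn}(y)\{1-\phi(y/r_n)\}}{\int_0^1\{1-\phi(x/r_n)\}\,dx}.$$
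The function $\psi$ is smooth and odd, with $\int_0^1\psi=1$ and $\sup|\psi|\to1$. It satisfies $\psi(y)\phi(y/h_j)=0$ for all $y$ and $j$. Its first $p$ derivatives are $O((\log n)^p)$.

Fix disjoint blocks in $D$ of sizes $b_1,\dots,b_m$. A law in $\mathcal F_n$ is indexed by a number $|\theta|\le n^{-9/20}$, a position $\ell_j$ in each block, and signs $\epsilon_j$. Under this law $Y$ has density $\{1+\theta\psi(y)\}/2$ on $[-1,1]$. Given $Y=y$, the instruments are independent. Instrument $\ell_j$ has mean $\epsilon_jq_j(y)$, where
$$q_j(y)=\sqrt{\mu_j}\,\frac{\phi(y/h_j)+\theta\psi(y)}{1+\theta\psi(y)},$$
and all other instruments have mean zero. Since $\psi(y)\phi(y/h_j)=0$, for large $n$ and uniformly over $\mathcal F_n$,
$$|q_j|\le\sqrt{\mu_j},\qquad \mathbb Eq_j(Y)^2\le2\mu_jh_j,\qquad (\partial_\theta q_j)^2=\frac{\mu_j\psi^2}{(1+\theta\psi)^4}\le\mu_j\{1+o(1)\}. \tag{B.2}$$

(a) Direct integration gives, for $t\in\Theta$,
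$$\overline m_S(t)=-\theta+\int_0^t\{1+\theta\psi(y)\}\,dy,\qquad \overline m_{\ell_j}(t)=\epsilon_j\sqrt{\mu_j}\Big[-\theta+\int_0^t\{\phi(y/h_j)+\theta\psi(y)\}\,dy\Big].$$
The other population moments vanish identically. For large $n$ we have $|\theta|\le h_j/2$, so both integrands equal one on $[-|\theta|,|\theta|]$. Thus $\theta_o=\theta$ and all moments are valid. Also $\Gamma_S=1$ and $\Gamma_{\ell_j}=\epsilon_j\sqrt{\mu_j}$, and the other entries of $\Gamma$ are zero.

Assumption 3.1(iii) holds because $\overline m_S'\ge1/2$ and $\|\Gamma\|^2\le1+H$. Assumption 3.1(iv) holds because $\sqrt{\mu_j}\,h_j^{-p}\le1$ and $\theta(\log n)^p\to0$. Assumption 3.1(v) is vacuous.

Let $\mathbf W=(1,W_1,\dots,W_k)'$. Its conditional mean given $Y$ has norm at most $\sqrt{1+H}$. Apply Hoeffding's lemma first to the conditionally independent signs and then to the conditional mean. This gives
$$\mathbb E\exp\{u'\widetilde g(Z,t)\}\le\exp\{(2+H)\|u\|^2/2\}.$$

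For the increments, let $X=u'[g(Z,t_1)-g(Z,t_2)]$ with $\|u\|\le1$. Then $X$ vanishes unless $Y$ lies between $t_1$ and $t_2$, which has probability at most $|t_1-t_2|$. Also $|X|\le2|u'\mathbf W|$. Given $Y$, the variable $u'\mathbf W/\|u\|$ is sub-Gaussian with bounded mean. Therefore
$$\log\mathbb Ee^{X-\mathbb EX}\le\mathbb E(e^X-1-X)\le\tfrac12\mathbb E[X^2e^{|X|}]\le C_0\|u\|^2|t_1-t_2|.$$
This verifies Assumptions 3.1(i) and (ii), except for the eigenvalue bound, which follows from (b).

(b) We have $\Omega=\mathbb E[\mathbf W\mathbf W']$. Let $\eta(Y)$ be the conditional mean of $(W_1,\dots,W_k)'$. The $D$ block of $\Omega-I$ is $\mathbb E[\eta\eta']$ with its diagonal removed, and the off-diagonal block is $\mathbb E\eta$. By (B.2), $\mathbb E\|\eta\|^2\le2Hh_1\to0$. Hence $\|\Omega-I\|\to0$, which together with the formula for $\Gamma$ yields (4.2).

Moreover $V_S=1$ and
$$V_{S+\ell}^{-1}=1+\frac{(\Gamma_\ell-\mathbb EW_\ell)^2}{1-(\mathbb EW_\ell)^2},\qquad |\mathbb EW_{\ell_j}|\le\sqrt{\mu_j}\,h_j.$$
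So CL's information measure is $\mu_j\{1+o(1)\}$ for moment $\ell_j$ and zero for the other doubtful moments.

(c) Draw the pairs $(\ell_j,\epsilon_j)$ independently and uniformly, and consider the resulting mixture model for the whole sample, indexed by $\theta$. The Fisher information in $Y_1,\dots,Y_n$ is at most $n\{1+o(1)\}$. Given these variables the blocks are independent, so their conditional informations add.

Apply Lemma B.1 to block $j$ with $q=(q_j(Y_i))_{i\le n}$, and take expectations using (B.2). The block contributes at most
$$n\mu_j\{1+o(1)\}\min\left\{1,\frac{2K_2\,n\mu_jh_j}{\log(2b_j)}\right\}.$$
If $h_j=n^{-2/5}$, then $\mu_j\le n^{-4/5}$. In all cases, therefore, $n\mu_jh_j\le n\mu_j^{1+1/(2p)}+n^{-1/5}$. The total information is thus at most $n\{I_n+o(1)\}$, uniformly in $\theta$, with $K_3=2K_2$.

Give $t=\sqrt n\theta$ the prior density $T^{-1}\cos^2(\pi t/(2T))$ on $[-T,T]$, whose Fisher information is $\pi^2/T^2$. The van Trees inequality (Gill and Levit, 1995) states that the Bayes mean squared error of any estimator is at least the reciprocal of the sum of the prior information and the average Fisher information. It applies here because, for each $n$, the mixture density is smooth in $t$ and bounded away from zero on a compact sample space, and the prior density vanishes at $\pm T$.

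Apply the inequality to the projection of $\sqrt n\widetilde\theta_n$ onto $[-T,T]$. The squared error of this projection is at most $\min\{n(\widetilde\theta_n-\theta)^2,4T^2\}$, which proves (c). ∎

**Proof of Theorem 4.1.** If $\kappa=0$, apply Lemma B.2 with $m=b_1=1$ and $\mu_1=0$. Then $I_n=1$ and $V(s)\to1$, so $R\ge1$.

Otherwise put $\kappa_1=\min\{\kappa,1\}$ and pass to a subsequence on which $s\nu_n(s)\ge\kappa_1/2$. Let $H=\epsilon\kappa_1$, where $\epsilon=\min\{1/2,1/(12K_3)\}$. Apply Lemma B.2, with the constant $C_0(p,1)$, to
$$m=s,\qquad b_j=\lfloor k/s\rfloor,\qquad \mu_j=H/s\le2\epsilon\nu_n(s)\to0.$$
We have $n\nu_n(s)^{1+1/(2p)}=\log(ek/s)\le3\log(2b_j)$. Each minimum in (B.1) is therefore at most $6K_3\epsilon\le1/2$. Hence $I_n\le1+H/2$, while $1/V(s)\to1+H$ uniformly over $\mathcal F_n$. Letting $M$ and then $T$ tend to infinity gives
$$R\ge\frac{1+H}{1+H/2}\ge1+\frac H3.$$
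The remaining claims follow from Lemma B.2(a) and (b). ∎

**Proof of Theorem 4.3.** By Condition 4.1(ii) and a diagonal argument, there are sequences $t_n\to\infty$ and $\delta_n\to0$ such that $\mathcal I_n(t_n)\to\mathcal I$ and $\mathcal I_n(\delta_n)\to\mathcal I$.

(a) Let $s_n$ be the largest $j$ with $\mu_{n,j}\ge t_n\nu_n(j)$, or $s_n=1$ if there is none. Since $j\mu_{n,j}\le H$,
$$s_n\nu_n(s_n)\le\max\{H/t_n,\nu_n(1)\}\to0.$$
Also $1+\sum_{j\le s_n}\mu_{n,j}\ge\mathcal I_n(t_n)$. By (4.2), $V(s_n)\le1/\mathcal I+o(1)$ uniformly over $\mathcal F_n$. Theorem 3.1(a) gives the result.

(b) Apply Lemma B.2 to the $m=\lfloor(1-2\delta_n)k\rfloor$ largest $\mu_{n,j}$, with
$$b_j=1+\lfloor\delta_n\sqrt{k/j}\rfloor.$$
Then $\sum_jb_j\le m+2\delta_nk\le k$. The omitted $\mu_{n,j}$ are the smallest, so they sum to at most $H(k-m)/k\to0$. The resulting families therefore have profile $\mu$.

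Since $b_j\ge\delta_n\sqrt{k/j}$,
$$\log(ek/j)\le1+2\log b_j+2\log(1/\delta_n)\le4\log(e/\delta_n)\log(2b_j).$$
If $\mu_{n,j}<\delta_n\nu_n(j)$, then $n\mu_{n,j}^{1+1/(2p)}\le\delta_n\log(ek/j)$. The corresponding minimum in (B.1) is then at most $4K_3\delta_n\log(e/\delta_n)\to0$. Hence $I_n\le\mathcal I_n(\delta_n)+o(1)=\mathcal I+o(1)$. Lemma B.2(c) with $T\to\infty$ completes the proof. ∎

**Proof of Remark 4.1.** For centered i.i.d. vectors $\xi_i$,
$$\mathbb E\Big\|\sum_i\xi_i\Big\|^4\le3(n\mathbb E\|\xi_1\|^2)^2+n\mathbb E\|\xi_1\|^4.$$
Suppose $\mathbb E\|\xi_1\|^4=O(n(\mathbb E\|\xi_1\|^2)^2)$. By the Paley–Zygmund inequality, $\|n^{-1}\sum_i\xi_i\|^2\ge\mathbb E\|\xi_1\|^2/(2n)$ with probability bounded away from zero.

This applies to $g(Z_i,\theta_o)$, whose squared norm is $k+1$. So $\tau_n$ is at least of order $\sqrt{k/n}$.

It also applies to the centered increment of $g$ between $\theta_o$ and $\theta_o+n^{-1/2}$. Before centering, its squared norm is $4(k+1)$ times the indicator of an event with probability of exact order $n^{-1/2}$. The sample mean of the centered increments therefore has norm at least of order $\sqrt k\,n^{-3/4}$, with probability bounded away from zero. CL's Assumption 3.5 divides this norm by $2n^{-1/2}$, so $\varsigma_n$ is at least of order $\sqrt k\,n^{-1/4}$. ∎
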